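\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Learning the Robustness Mechanism from\\ Logarithmically Many Validation Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical distributionally robust learning protects each of $G$ groups with its own ambiguity set. Choosing these sets by minimizing validation loss, with grid search or bilevel optimization, can require $\Omega(G)$ validation samples per group. We show that logarithmically many suffice. If each group has $N$ candidate sets, then $O(\log G\log N/\eps^2)$ samples per group yield a mixture of trained models whose worst-group risk exceeds the robust value of an oracle that knows the correct sets by at most $\eps$. The model class, the bounded loss and the ambiguity sets are arbitrary. The guarantee extends to drifting target distributions, where we prove that the product of logarithms is optimal. For linear classifiers with continuous perturbation radii, we give a polynomial-time algorithm that returns a single model with the same kind of global guarantee, using a validation size that is polylogarithmic in $G$ and independent of the dimension.
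\end{abstract}

\section{Introduction}

Group distributionally robust optimization (GDRO; Sagawa et al., 2020) minimizes the largest of $G$ group losses and so protects against changes in group proportions. The distribution within a group may change as well. Hierarchical DRO (HDRO; Jo et al., 2026) handles this by placing an ambiguity set around every group. A set that is too small gives no protection, while one that is too large sacrifices accuracy, and the right choice differs between groups.

Shen, Lin and Wang (2026) proposed to learn this \emph{robustness mechanism} by minimizing the worst-group validation loss in a bilevel program. With $m$ validation samples per group, their oracle inequality has a tuning term $\widetilde O(\sqrt{k/m})$, where $k\ge G$ is the number of hyperparameters of their HDRO model. Three difficulties remain. First, even the rarest group needs enough data to tune the radii of all the groups. Second, the analysis assumes strongly convex training and no intra-group shift between training and validation. Third, the inequality concerns a global minimizer, whereas the solver (Shen, He, Wang and Lin, 2026) is only guaranteed to reach a stationary point. We therefore ask:
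\begin{quote}
\emph{How much held-out data does a group need before we can match an oracle that knows the shift of every group, and can this be done efficiently?}
\end{quote}

Our starting point is that robust training outputs a value as well as a model. This value is a claimed upper bound on the risk of every group. The claim is sound for group $g$ as soon as the set chosen \emph{for group $g$} is correct, whatever was chosen for the others. Each group thus has its own small testing problem. The difficulty is that the groups share one model, so the conclusions of one keep changing what the others must test. We make three contributions.
\begin{enumerate}
\item For arbitrary model classes and $N$ candidate ambiguity sets per group, we match the oracle up to $O(\sqrt{\log G\log N/m})$ (Theorem~\ref{thm:main}). A union bound over the $N^G$ mechanisms gives $O(\sqrt{G\log N/m})$. The candidates need not be nested, so the type of shift is learned along with its size.
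\item For the binary linear HDRO model of Shen, Lin and Wang, we learn all $G$ continuous radii in polynomial time, with a global guarantee and a polylogarithmic dependence of $m$ on $G$ (Theorem~\ref{thm:linear}).
\item We prove that each logarithm is necessary for i.i.d.\ validation data and that their product is necessary under drift (Theorem~\ref{thm:lower}). We also show that exact minimization of the validation loss has constant excess risk unless $m=\Omega(G)$ (Proposition~\ref{prop:overfit}), so a sharper analysis of that estimator could not give our rates.
\end{enumerate}

\section{A Group-wise Validation Framework for Hierarchical DRO}

\subsection{Mechanisms and the Oracle Benchmark}

Each group $g\in[G]$ has a \emph{menu} of $N$ options, and a \emph{mechanism} is a vector $r\in[N]^G$. Training with mechanism $r$ returns a model $h_r$ and a value $V(r)\in[0,1]$. The main example is
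\begin{equation}\label{eq:train}
V(r)=\min_{h}\max_{g}R_g(h,r_g),\qquad h_r\in\arg\min_h\max_g R_g(h,r_g),
\end{equation}
where $R_g(h,s)$ is the robust training loss of group $g$ under option $s$. An option can be a Wasserstein ball, an $f$-divergence ball, a family of augmentations, or a candidate soft labeling of the group as in Ghosal and Li (2023). The model may include a deep encoder. We condition on the training data throughout.

Group $g$ has a target distribution $Q_g$, which may differ from its training distribution. We observe independent validation samples $z_{g,1},\dots,z_{g,m}\sim Q_g$. For a loss $\ell\in[0,1]$, write $L_g(h)=\E_{z\sim Q_g}\ell(h,z)$. For a distribution $p$ over mechanisms, write $L_g(p)=\E_{r\sim p}L_g(h_r)$. This is the risk of a randomized predictor. When the loss is convex in the prediction, it also bounds the risk of the averaged predictor.

Define the \emph{optimism} of an option and the oracle benchmark by
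\begin{equation}\label{eq:opt}
\xi_g(s)=\max_{r:\,r_g=s}\{L_g(h_r)-V(r)\},\qquad
\OPT=\min_{r}\Big\{V(r)+\max_g\xi_g(r_g)\Big\}.
\end{equation}
Under \eqref{eq:train}, we have $\xi_g(s)\le\sup_h\{L_g(h)-R_g(h,s)\}$. In particular, if $Q_g$ lies in the ambiguity set $r_g^*$ for every $g$, then $\OPT\le V(r^*)$. So $\OPT$ is at most the best DRO guarantee available to someone who knows which sets contain the targets. It remains meaningful when none of them does.

\subsection{Warm-up: Raising One Radius at a Time}\label{sec:warm}

Suppose the options are increasing radii, so that $V$ is nondecreasing in each coordinate. Split the validation data of each group into $N$ blocks and start at $r=(1,\dots,1)$. Train $h_r$ and evaluate it on block $r_g$ of every group $g$. If all empirical losses are at most $V(r)+\eps$, return $h_r$. Otherwise \emph{flag} the first group that exceeds this level, increase its option by one (aborting if it is already $N$), and repeat.

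\begin{proposition}[Warm-up]\label{prop:warm}
Let $\xi_g(r_g^*)\le0$ for all $g$, and let $m\ge N\lceil\log(2G^2N^2/\delta)/(2\eps^2)\rceil$. With probability at least $1-\delta$, this procedure stops within $GN$ training runs and returns $h$ with $\max_gL_g(h)\le V(r^*)+2\eps$.
\end{proposition}

The dependence on $G$ is already logarithmic, but the dependence on $N$ is linear. This loses the $m^{-1/2}$ rate for continuous radii and rules out large menus. Bisection does not repair it directly: a passed test does not show that a radius is large enough, since the group may fail at the same radius once the others have moved. The next two algorithms overcome this obstacle.

\subsection{Mixing Mechanisms with Weighted Marginal Entropies}

For a distribution $p$ on $[N]^G$, let $p_g$ be the law of $r_g$, and let $H$ denote Shannon entropy. Algorithm~\ref{alg:mix} keeps weights $q_t$ on the groups and a price $C_{g,t}(s)$ for each option. A price rises when the models trained with that option perform worse on that group than they claimed. The mixture is regularized by $\sum_gq_{g,t}H(p_g)$, which is at most $\log N$, whereas the joint entropy can reach $G\log N$. Set
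\[
K=\log(eG)\log(eN),\qquad \eta=\tfrac18\sqrt{K/m},\qquad\beta=\eta/\log(eN).
\]
Let $p^{\rm diag}$ be uniform on the $N$ mechanisms $(s,\dots,s)$. Let $\mathcal P$ consist of all mixtures $(1-\eta)p+\eta p^{\rm diag}$, so that every marginal probability is at least $\eta/N$.

\begin{algorithm}[h]
\caption{Learning a mixture of robustness mechanisms}\label{alg:mix}
\begin{algorithmic}[1]
\STATE Set $q_{g,1}=1/G$ and $C_{g,1}(s)=0$ for all $g,s$.
\FOR{$t=1,\dots,m$}
\STATE Let $F_t(p)=\sum_gq_{g,t}H(p_g)-\sum_g\langle p_g,C_{g,t}\rangle-\eta t\,\E_{r\sim p}V(r)$.
\STATE Find $p_t\in\mathcal P$ with $\langle\nabla F_t(p_t),p-p_t\rangle\le\eta^2$ for all $p\in\mathcal P$.
\STATE Set $H_{g,t}=H((p_t)_g)$ and $\eta_{g,t}=\eta+\beta\big(H_{g,t}-\sum_jq_{j,t}H_{j,t}\big)$.
\STATE Read one sample per group. Set $a_{g,t}=\E_{r\sim p_t}\ell(h_r,z_{g,t})$, $\bar a_t=\sum_gq_{g,t}a_{g,t}$, and
\[c_{g,t}(s)=\E_{r\sim p_t}\big[\ell(h_r,z_{g,t})-V(r)\,\big|\,r_g=s\big].\]
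\STATE Update $q_{g,t+1}=q_{g,t}\big(1+\beta(a_{g,t}-\bar a_t)\big)$ and $C_{g,t+1}=C_{g,t}+q_{g,t}\eta_{g,t}c_{g,t}$.
\ENDFOR
\RETURN $\hat p=\frac1m\sum_tp_t$.
\end{algorithmic}
\end{algorithm}

Changing the weights changes the regularizer by as much as one round of learning gains. The step sizes in line 5 are chosen to cancel this change exactly to first order, which is the main point of the analysis.

\paragraph{Computation.} Line 4 can be implemented with \emph{priced training} problems $\min_r\{V(r)+\sum_gu_g(r_g)\}$, for given functions $u_g$. The total number of such problems is polynomial in $N$ and $m$, with no dependence on $G$ (Lemma~\ref{lem:fw}). We do not claim that priced training is tractable for general models. For linear models we now avoid it.

\subsection{A Polynomial-Time Algorithm for Linear HDRO}\label{sec:linear}

Take fixed features $x\in\mathbb R^d$, labels $y=\pm1$, perturbations in an $\ell_p$ norm, and weights with dual norm $\|w\|_*\le B$, where $B\ge1$. Let $\phi\ge0$ be convex, nonincreasing and $1$-Lipschitz with $\phi(0)\le1$, such as the hinge or logistic loss. As in Shen, Lin and Wang (2026, Appendix C), the robust training loss at radius $s$ is
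\[
R_g(w,s)=\frac1{n_g}\sum_{i=1}^{n_g}\phi\big(y_{g,i}w^\top x_{g,i}-s\|w\|_*\big).
\]
The evaluation loss $\ell\in[0,1]$ is arbitrary and can be the classification error. With $V$ as in \eqref{eq:train}, put
\[
\zeta(r)=\max_g\sup_{\|w\|_*\le B}\{L_g(w)-R_g(w,r_g)\},\qquad
\OPT_{\rm lin}=\inf_{r\in[0,1]^G}\{V(r)+\zeta(r)\}.
\]

Fix $\eps\le1/4$. Let $\mathcal K_v$ be the set of $r\in[0,2]^G$ that have a \emph{witness} $(w,u)$ satisfying
\begin{equation}\label{eq:K}
\|w\|_*\le u,\qquad \eps\le u\le B,\qquad \frac1{n_g}\sum_i\phi\big(y_{g,i}w^\top x_{g,i}-r_gu\big)\le v\quad\text{for all }g.
\end{equation}
Despite the products $r_gu$, this set is convex (Appendix~\ref{app:linear}). Algorithm~\ref{alg:cut} keeps lower bounds $l_g$ on the radii and divides the remaining robustness among the groups by maximizing a weighted Nash product. A flagged group gains weight, which keeps any one group from being flagged often. Its parameters are
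\[
\Delta=\eps/B,\qquad\Lambda=\log(2/\Delta),\qquad T=\lfloor4G\Lambda\rfloor+1,\qquad k_0=\lfloor5\Lambda\log(G+1)\rfloor+1.
\]

\begin{algorithm}[h]
\caption{Learning the radii of linear HDRO}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Split the validation data of each group into $k_0$ blocks of size $\lfloor m/k_0\rfloor$.
\FOR{each pair $(v,\tau)$ of multiples of $\eps$ in $[0,4]$}
\STATE Start a run with $l_g=0$, $\pi_g=1$, and each group on its first block.
\FOR{at most $T$ iterations}
\STATE Maximize $\sum_g\pi_g\log\frac{r_g-l_g}{\Delta}$ over $r\in\mathcal K_v$ with $r\ge l+\Delta\mathbf 1$, to additive accuracy $1/10$. Let $\hat r$ be the feasible point found and $(w,u)$ its witness. Abort the run if none is found.
\STATE If $w$ has loss at most $\tau$ on the current block of every group, record $(w,\tau)$ and end the run.
\STATE Flag the first group $g$ that fails. Set $l_g\leftarrow\hat r_g$ and $\pi_g\leftarrow(1+\frac1{4\Lambda})\pi_g$. Move $g$ to its next block, and abort the run if none is left.
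\ENDFOR
\ENDFOR
\RETURN the recorded $w$ with the smallest $\tau$.
\end{algorithmic}
\end{algorithm}

\subsection{Generalization Theory}

\begin{theorem}[Oracle Inequality for Arbitrary Menus]\label{thm:main}
Let $m\ge7K$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:mix} satisfies
\begin{equation}\label{eq:main}
\max_gL_g(\hat p)\le\OPT+\underbrace{16\sqrt{\frac{\log(eG)\log(eN)}m}}_{\text{learning the mechanism}}+\underbrace{3\sqrt{\frac{\log(2G/\delta)}m}}_{\text{confidence}}.
\end{equation}
More generally, let $z_{g,t}$ have conditional law $Q_{g,t}$ given the earlier rounds, with risk $L_{g,t}$. Suppose that, for some fixed $r^*$ and $\xi$, we have $L_{g,t}(h_r)\le V(r)+\xi$ for all $g,t$ and all $r$ with $r_g=r_g^*$. Then \eqref{eq:main} holds with $\max_g\frac1m\sum_tL_{g,t}(p_t)$ on the left and $V(r^*)+\xi$ in place of $\OPT$.
\end{theorem}

The second statement lets an adversary move each target anywhere inside its unknown ambiguity set in every round.

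\begin{theorem}[Global Guarantee in Polynomial Time]\label{thm:linear}
In the setting of Section~\ref{sec:linear}, there is a universal constant $C$ such that, if
\[
m\ge\frac{C}{\eps^2}\,\log(2G)\,\log\frac{2B}{\eps}\,\log\frac{G\Lambda}{\eps\delta},
\]
then with probability at least $1-\delta$ Algorithm~\ref{alg:cut} returns $w$ with $\max_gL_g(w)\le\OPT_{\rm lin}+8\eps$. It solves $O(G\Lambda/\eps^2)$ convex programs in $d+G+1$ variables. Each takes polynomially many arithmetic operations and first-order evaluations of $\phi$, the norm and the logarithm.
\end{theorem}

\begin{remark}[Finite Training Data]
Let $\bar R_g(h,s)$ be the population robust loss over the $W_\infty$ ball of radius $s$ around the training distribution of group $g$. Suppose $Q_g$ lies in the ball of radius $r_g^*$, and $|R_g(h,r^*_g)-\bar R_g(h,r^*_g)|\le\Delta_{\rm tr}$ for all $g,h$. Then every option $r_g^*$ has optimism at most $\Delta_{\rm tr}$, so
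\[
\OPT\le\min_h\max_g\bar R_g(h,r_g^*)+2\Delta_{\rm tr}.
\]
The same holds for $\OPT_{\rm lin}$ when $\ell$ is at most the training loss. Without shift, the first term is the optimal worst-group risk. The complexity of the model, including any encoder, enters only through $\Delta_{\rm tr}$ and is paid for by the training set.
\end{remark}

\begin{remark}[Continuous Radii for General Models]
If $R_g(h,\cdot)$ is nondecreasing and $\rho$-Lipschitz on $[0,1]$, rounding radii up to a grid of $N=\lceil\rho\sqrt m\rceil+1$ points increases $V$ by at most $m^{-1/2}$. Theorem~\ref{thm:main} then has the rate $\sqrt{\log G\,\log(\rho m)/m}$. No continuity of the map $r\mapsto h_r$ is needed.
\end{remark}

\subsection{Lower Bounds}

\begin{theorem}[Optimality]\label{thm:lower}
There is a universal $c>0$ such that the following hold for all $G,N\ge2$ and every learner that outputs mixtures of models.
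\begin{enumerate}
\item[(a)] If $m\ge\log(GN)$, some i.i.d.\ instance has $\E\max_gL_g(\hat p)\ge\OPT+c\sqrt{\log(GN)/m}$.
\item[(b)] Let $G\ge4$, $N\ge\log_2^2G$ and $m\ge\log_2G\log_2N$, and let the learner choose $p_t$ before round $t$. There are nested convex ambiguity sets, a mechanism $r^*$, and a fixed sequence of targets $Q_{g,t}$ inside the sets $r^*_g$ such that, with independent samples,
\[
\E\max_g\frac1m\sum_tL_{g,t}(p_t)\ge V(r^*)+c\sqrt{\frac{\log G\log N}m}.
\]
\item[(c)] If $m\ge G\log N$, there are models $(h_r)$ and i.i.d.\ targets with
\[\E\max_gL_g(\hat p)\ge\min_r\max_gL_g(h_r)+c\sqrt{G\log N/m}.\]
\end{enumerate}
\end{theorem}

Part (b) matches Theorem~\ref{thm:main} up to a constant. Part (c) explains the choice of benchmark. A model trained with the wrong sets may happen to do better than $\OPT$, and competing with every such model requires $m$ linear in $G$. Validation minimization aims at that stronger benchmark. With fewer samples, it misses the oracle benchmark too.

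\begin{proposition}[Validation Minimization Overfits]\label{prop:overfit}
For every $m$ and $G>4m$, there is an instance of Section~\ref{sec:linear}, with $B=1$ and no shift, on which the following holds. Any $\hat w$ that minimizes the worst-group validation loss among the solutions of \eqref{eq:train} with $r\in[0,1]^G$ satisfies $\E\max_gL_g(\hat w)\ge\OPT_{\rm lin}+1/108$.
\end{proposition}

\section{Related Works}

\paragraph{Choosing ambiguity sets.} The closest work is Shen, Lin and Wang (2026), which poses the problem and supplies the linear model studied here. Jo et al.\ (2026) tie all radii to one scalar by the rule $r_g\propto n_g^{-1/2}$. A single radius can be calibrated to sampling error (Mohajerin Esfahani and Kuhn, 2018) or learned together with the center of the ball (Guo, 2026). Li et al.\ (2026) analyze DRO under shifts whose magnitude may be supplied as side information. General bounds for tuning many hyperparameters (Le et al., 2026; Nguyen and Nguyen, 2026) use uniform convergence and grow polynomially with the number of hyperparameters.

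\paragraph{Multi-distribution learning.} Haghtalab et al.\ (2022) compete with the best model in a finite class $\mathcal H$ using $O((\log|\mathcal H|+G\log(G/\delta))/\eps^2)$ samples in total, and Zhang et al.\ (2024) treat VC classes. These learners sample on demand. With $|\mathcal H|=N^G$ they may draw order $G\log N/\eps^2$ samples from one group. We bound the demand on \emph{each} group, which is the binding constraint when some groups are rare.

\paragraph{Techniques.} Regularizing marginals is the idea of Component Hedge (Koolen et al., 2010), and conditioning on one component of the unknown optimum resembles the analysis of Russo and Van Roy (2016). The update of $q$ is a centered form of Prod (Cesa-Bianchi et al., 2007). What we add is the coupling in line 5, which turns a bound for the average group into a bound for the worst group. Reusing a holdout until a test fails comes from adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015). Algorithm~\ref{alg:cut} combines the change of variables of Charnes and Cooper (1962), the bargaining objective of Nash (1950), and reweighting of violated constraints in the manner of Clarkson (1995). Theorem~\ref{thm:lower}(b) places a noisy binary search, as in Ben-David et al.\ (2009), inside an elimination tournament among the groups.

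\section{Conclusion}

A robustness mechanism with one component per group can be learned at a per-group cost logarithmic in the number of groups, provided the validation data are used to test the values reported by robust training. Two questions remain open. For i.i.d.\ data, our upper and lower bounds on $m$ differ by a factor of order $\min\{\log G,\log N\}$. Also, the convexity behind Theorem~\ref{thm:linear} uses binary labels, and we do not know a polynomial-time analogue for multiclass losses.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
S.~Ben-David, D.~P\'al, S.~Shalev-Shwartz. Agnostic online learning. COLT, 2009.

A.~Blum, M.~Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.

S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Found.\ Trends Mach.\ Learn.}, 2015.

N.~Cesa-Bianchi, Y.~Mansour, G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Mach.\ Learn.}, 2007.

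A.~Charnes, W.~Cooper. Programming with linear fractional functionals. \emph{Naval Res.\ Logist.\ Q.}, 1962.

K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J.\ ACM}, 1995.

C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, A.~Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

S.~Ghosal, Y.~Li. Distributionally robust optimization with probabilistic group. AAAI, 2023.

J.~Guo. Learning the center and radius of Wasserstein ambiguity sets for data-driven decision making. arXiv:2608.18123, 2026.

N.~Haghtalab, M.~Jordan, E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022.

S.~H.~Jo, S.~Kim, M.~Chae. Mitigating spurious correlation via distributionally robust learning with hierarchical ambiguity sets. ICLR, 2026.

W.~Koolen, M.~Warmuth, J.~Kivinen. Hedging structured concepts. COLT, 2010.

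T.~Q.~Le, A.~T.~Nguyen, V.~A.~Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.

Z.~Li, X.~Mao, Y.~Xu, R.~Zhan. Statistical properties of robust learning under distributional shifts. arXiv:2608.13133, 2026.

P.~Mohajerin Esfahani, D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math.\ Program.}, 2018.

J.~Nash. The bargaining problem. \emph{Econometrica}, 1950.

A.~T.~Nguyen, V.~A.~Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

D.~Russo, B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.

S.~Sagawa, P.~W.~Koh, T.~Hashimoto, P.~Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.

Y.~Shen, Y.~He, W.~Wang, Q.~Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006, 2026.

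Y.~Shen, Q.~Lin, W.~Wang. Learning the robustness mechanism with bilevel optimization. arXiv:2609.35541, 2026.

Z.~Zhang, W.~Zhan, Y.~Chen, S.~Du, J.~Lee. Optimal multi-distribution learning. COLT, 2024.
\par}

\appendix

\section{Generalization Theory for Arbitrary Menus}

\textbf{Roadmap.} We first prove a one-round inequality for a potential function. We then sum it to obtain Theorem~\ref{thm:main}, and finally count the priced training problems. Appendix~\ref{app:linear} treats the warm-up and linear HDRO, and Appendix~\ref{app:lower} contains the lower bounds.

Since $m\ge7K$, we have $\beta\le\eta\le1/20$. The update keeps $q_t$ a positive probability vector. Since $0\le H_{g,t}\le\log N$,
\begin{equation}\label{eq:steps}
0\le\eta_{g,t}\le2\eta,\qquad\sum_gq_{g,t}\eta_{g,t}=\eta.
\end{equation}
Also $|c_{g,t}(s)|\le1$. For $t=1,\dots,m+1$, define
\[
\widetilde F_t(p)=F_t(p)+\eta\,\E_pV,\qquad\Phi_t=\max_{p\in\mathcal P}\widetilde F_t(p).
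\]

\begin{lemma}[One-Round Inequality]\label{lem:step}
For every realization of the data, $\Phi_{t+1}\le\Phi_t-\eta\bar a_t+56\eta^2$.
\end{lemma}

\begin{proof}
Drop the index $t$ from $q_g,\eta_g,a_g,\bar a,c_g,H_g$. Write $q'_g=q_{g,t+1}$, $\mu_g=(p_t)_g$, $\iota_g(s)=-\log\mu_g(s)$ and $v=\E_{p_t}V$.

\textbf{Step 1: Separating the groups.} For any $p$,
\begin{equation}\label{eq:ent}
H(p_g)=\langle p_g,\iota_g\rangle-\KL(p_g\|\mu_g).
\end{equation}
The other terms of $F_t$ are linear. Hence, for $p\in\mathcal P$, line 4 and $F_t(p_t)\le\Phi_t-\eta v$ give
\begin{align*}
F_t(p)&=F_t(p_t)+\langle\nabla F_t(p_t),p-p_t\rangle-\sum_gq_g\KL(p_g\|\mu_g)\\
&\le\Phi_t-\eta v+\eta^2-\sum_gq_g\KL(p_g\|\mu_g).
\end{align*}
By the updates in line 7,
\[
\widetilde F_{t+1}(p)=F_t(p)+\sum_g\big[(q_g'-q_g)H(p_g)-q_g\eta_g\langle p_g,c_g\rangle\big].
\]
Define $X_g(s)=\frac{q_g}{q_g'}\big[\beta(a_g-\bar a)\iota_g(s)-\eta_gc_g(s)\big]$. Using \eqref{eq:ent} again, and then the Gibbs variational inequality,
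\begin{align}
\widetilde F_{t+1}(p)&\le\Phi_t-\eta v+\eta^2+\sum_gq_g'\big[\langle p_g,X_g\rangle-\KL(p_g\|\mu_g)\big]\notag\\
&\le\Phi_t-\eta v+\eta^2+\sum_gq_g'\log\E_{\mu_g}e^{X_g}.\label{eq:gibbs}
\end{align}

\textbf{Step 2: First-order cancellation.} We have $\E_{\mu_g}\iota_g=H_g$ and $\E_{\mu_g}c_g=a_g-v$. By line 5,
\[
\sum_gq_g\eta_g(a_g-v)=\eta(\bar a-v)+\beta\sum_gq_g(a_g-\bar a)H_g,
\]
because the terms multiplying $\beta$ on both sides equal the covariance of $a_g$ and $H_g$ under $q$. Therefore
\begin{equation}\label{eq:first}
\sum_gq_g'\E_{\mu_g}X_g=-\eta(\bar a-v).
\end{equation}

\textbf{Step 3: Second-order term.} For $y\ge0$, the options with $\mu_g(s)<e^{-y}/N$ have total mass at most $e^{-y}$. So, under $\mu_g$, the variable $\iota_g$ is stochastically dominated by $\log N+Y$, with $Y$ standard exponential. As $q_g/q_g'\le2$, we have $|X_g|\le2(\beta\iota_g+2\eta)$, which is dominated by $2\eta(3+Y)$. From $e^x\le1+x+\frac12x^2e^{|x|}$ and $\log(1+x)\le x$,
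\[
\log\E_{\mu_g}e^{X_g}\le\E_{\mu_g}X_g+2\eta^2e^{0.3}\int_0^\infty(3+y)^2e^{-0.9y}\,dy\le\E_{\mu_g}X_g+55\eta^2.
\]
Insert this and \eqref{eq:first} into \eqref{eq:gibbs}, and maximize over $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the second statement. The first follows by taking $r^*$ to attain $\OPT$ and $\xi=\max_g\xi_g(r^*_g)$, since $L_g$ is linear in $p$.

\textbf{Step 1: The weighted loss.} Let $S(r)=\sum_gC_{g,m+1}(r_g)+\eta mV(r)$. By \eqref{eq:steps}, $S(r)\in[-\eta m,2\eta m]$. Evaluate $\widetilde F_{m+1}$ at $(1-\eta)\delta_{r^*}+\eta p^{\rm diag}$ and drop the nonnegative entropies. This gives $\Phi_{m+1}\ge-S(r^*)-3\eta^2m$. Also $\Phi_1\le\log N$. Summing Lemma~\ref{lem:step} yields
\[
\sum_t\bar a_t\le mV(r^*)+\sum_tZ_t+\frac{\log N}\eta+59\eta m,\qquad Z_t=\sum_g\frac{q_{g,t}\eta_{g,t}}\eta\,c_{g,t}(r_g^*).
\]

\textbf{Step 2: The worst group.} We have $1\ge q_{g,m+1}=\frac1G\prod_t(1+\beta(a_{g,t}-\bar a_t))$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, it follows that $\sum_t(a_{g,t}-\bar a_t)\le(\log G)/\beta+\beta m$. Thus, for every $g$,
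\[
\sum_ta_{g,t}\le mV(r^*)+\sum_tZ_t+\frac K\eta+60\eta m\le mV(r^*)+\sum_tZ_t+16\sqrt{Km}.
\]

\textbf{Step 3: Concentration.} The quantities $p_t,q_t,\eta_{g,t}$ are determined before round $t$. Given the past, $c_{g,t}(r_g^*)$ has mean
\[
\E_{r\sim p_t}\big[L_{g,t}(h_r)-V(r)\,\big|\,r_g=r_g^*\big]\le\xi.
\]
By \eqref{eq:steps}, $Z_t$ is a convex combination of these variables, so it lies in $[-1,1]$ and has conditional mean at most $\xi$. Likewise $a_{g,t}\in[0,1]$ has conditional mean $L_{g,t}(p_t)$. Put $x=\log(2G/\delta)$ and apply the Azuma--Hoeffding inequality $G+1$ times. With probability at least $1-\delta$,
\[
\sum_tZ_t\le m\xi+\sqrt{2mx},\qquad\sum_tL_{g,t}(p_t)\le\sum_ta_{g,t}+\sqrt{mx/2}\quad\text{for all }g.
\]
Combine these with Step 2 and divide by $m$.
\end{proof}

\begin{lemma}[Number of Training Problems]\label{lem:fw}
Algorithm~\ref{alg:mix} can be run with $N$ ordinary and $\mathrm{poly}(N,m)$ priced training problems, each returning $r$, $h_r$ and $V(r)$.
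\end{lemma}

\begin{proof}
Train the $N$ diagonal mechanisms, and run Frank--Wolfe steps from $p^{\rm diag}$ in each round. At $p$, the linearization of $F_t$ is maximized over $\mathcal P$ by $p'=(1-\eta)\delta_r+\eta p^{\rm diag}$, where $r$ minimizes
\[
\eta tV(r)+\sum_g\big[C_{g,t}(r_g)+q_{g,t}\log p_g(r_g)\big].
\]
This is a priced training problem. If the condition in line 4 fails, the slope from $p$ towards $p'$ exceeds $\eta^2$. The second derivative along this segment is at least $-2N/\eta$, because all marginal probabilities are at least $\eta/N$. A step of size $\eta^3/(2N)$ therefore gains at least $\eta^5/(4N)$. The range of $F_t$ is at most $\log N+3\eta m$, and $\eta\ge1/(8\sqrt m)$, which proves the count. All iterates are supported on mechanisms already trained, so line 6 is a finite sum over those mechanisms.
\end{proof}

\section{Analysis of the Radius Searches}\label{app:linear}

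\subsection{Reusing a Block Until It Is Flagged}

\begin{lemma}[Block Reuse]\label{lem:block}
Give each group $k$ blocks of $b$ independent samples. Consider a deterministic procedure with at most $T$ iterations. In each, it chooses a model and a threshold as functions of the sequence of earlier flags, and evaluates the model on the current block of every group. It flags the first group above the threshold and discards that group's block, or stops if there is none. With probability at least $1-2GkTe^{-2b\eps^2}$, every empirical loss it computes is within $\eps$ of the corresponding risk.
\end{lemma}

\begin{proof}
Fix one block. Consider a shadow run in which every test on this block is declared passed. The shadow run is independent of the block and proposes at most $T$ models. By Hoeffding's inequality, all of them have $\eps$-accurate losses on the block, except with probability $2Te^{-2b\eps^2}$. The true run proposes the same models up to and including the iteration in which this block is discarded, and never uses the block afterwards. Take a union bound over the $Gk$ blocks.
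\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
Apply Lemma~\ref{lem:block} with $k=N$ and $T=GN$. On its event, a group with $r_g=r_g^*$ is never flagged, since $L_g(h_r)\le V(r)$. Hence $r\le r^*$ throughout, and the procedure returns a model after at most $G(N-1)$ flags. At that point $L_g(h_r)\le V(r)+2\eps\le V(r^*)+2\eps$ for every $g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\textbf{Step 1: Convexity.} Substitute $\omega=w/u$ and $\sigma=1/u$. Then \eqref{eq:K} becomes
\begin{equation}\label{eq:lift}
\|\omega\|_*\le1,\qquad\frac1B\le\sigma\le\frac1\eps,\qquad\frac1{n_g}\sum_i\sigma\,\phi\Big(\frac{y_{g,i}\omega^\top x_{g,i}-r_g}\sigma\Big)\le v\sigma\quad\text{for all }g.
\end{equation}
The perspective of a convex function is convex, so these constraints are jointly convex in $(\omega,\sigma,r)$. Thus $\mathcal K_v$ is convex and compact, and line 5 is a convex program. We solve it by the deterministic ellipsoid method with a fixed iteration budget, which is justified in Step 5.

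\textbf{Step 2: Accurate tests.} There are at most $25/\eps^2$ runs, each of the form in Lemma~\ref{lem:block}. For $C$ large enough, the block size is at least $\frac1{2\eps^2}\log\frac{50Gk_0T}{\eps^2\delta}$. With probability at least $1-\delta$, all tests in all runs are then $\eps$-accurate. We work on this event. Every recorded pair satisfies $\max_gL_g(w)\le\tau+\eps$.

\textbf{Step 3: One run never overshoots.} Fix any $r^*\in[0,1]^G$ and write $V^*=V(r^*)$ and $\zeta^*=\zeta(r^*)$. We have $0\le V^*\le\phi(0)\le1$, $\zeta^*\le1$ and $V^*+\zeta^*\ge0$. So there is a run with
\[
V^*+4\eps\le v<V^*+5\eps,\qquad v+\zeta^*+\eps\le\tau<v+\zeta^*+2\eps.
\]
Consider this run. A witness for $\hat r$ satisfies $R_g(w,\hat r_g)\le v$, because $\phi$ is nonincreasing. If $\hat r_g\ge r_g^*$, then
\[
L_g(w)\le R_g(w,r_g^*)+\zeta^*\le R_g(w,\hat r_g)+\zeta^*\le\tau-\eps,
\]
so $g$ is not flagged. Hence $l\le r^*$ throughout.

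Now let $w^*$ attain $V^*$ and put $u=\max\{\|w^*\|_*,\eps\}$. Then $(r_g^*+2\Delta)u\le r_g^*\|w^*\|_*+3\eps$. Since $\phi$ is $1$-Lipschitz, the point $r^*+2\Delta\mathbf 1$ is feasible in line 5 at every iteration. It has slack at least $\eps$ in the loss constraints of \eqref{eq:K} and at least $\Delta$ in the bounds on $r$.

\textbf{Step 4: No group is flagged often.} Let $f$ be the objective in line 5 and $\Psi$ its maximum. Each logarithm lies in $[0,\Lambda]$ on the feasible set. So $\Psi\le G\Lambda$ initially, and $\Psi\ge0$ always.

Suppose $g$ is flagged. Let $r$ be feasible for the next program, and hence also for the current one. Let $\tilde f$ be the objective with the new lower bounds and the old weights. The AM--GM inequality gives
\[
\frac{\hat r_g+r_g}2-l_g=(\hat r_g-l_g)+\frac{r_g-\hat r_g}2\ge\sqrt{2(\hat r_g-l_g)(r_g-\hat r_g)}.
\]
Using concavity of the logarithm in the other coordinates,
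\[
\Psi\ge f\Big(\frac{\hat r+r}2\Big)\ge\frac12f(\hat r)+\frac12\tilde f(r)+\frac{\pi_g}2\log2.
\]
As $f(\hat r)\ge\Psi-1/10$ and $\pi_g\ge1$, we get $\tilde f(r)\le\Psi-\pi_g/2$. Increasing the weight of $g$ adds at most $\frac{\pi_g}{4\Lambda}\Lambda=\pi_g/4$. So each flag lowers $\Psi$ by at least $\pi_g/4$, where $\pi_g$ is the weight before the flag.

It follows that there are at most $4G\Lambda<T$ flags in total. A group flagged $j$ times satisfies
\[
\sum_{i<j}\Big(1+\frac1{4\Lambda}\Big)^i\le4G\Lambda,\quad\text{that is,}\quad\Big(1+\frac1{4\Lambda}\Big)^j\le G+1.
\]
Since $\log(1+\frac1{4\Lambda})\ge\frac1{5\Lambda}$, this gives $j<k_0$. The run therefore records a model. By Step 2, the output has worst-group risk at most $\tau+\eps\le V^*+\zeta^*+8\eps$. The event of Step 2 does not depend on $r^*$, so we may take the infimum over $r^*$.

\textbf{Step 5: Running time.} Suppose a convex body in $\mathbb R^n$ contains a ball of radius $\rho_1$ and lies in a known ball of radius $\rho_2$. The ellipsoid method finds a feasible $\alpha$-maximizer of a concave function bounded by $M$ with $O(n^2\log(M\rho_2/(\alpha\rho_1)))$ separation and subgradient calls (Bubeck, 2015, Theorem 2.4). In the run of Step 3, the objective is at most $G(G+1)\Lambda$ by Step 4. The slack in Step 3 and the Lipschitz continuity of \eqref{eq:lift} give a feasible ball whose radius is inverse polynomial in $d,G,B,1/\eps$ and the largest feature norm. By induction over the iterations, a polynomial budget therefore solves every program of this run. Other runs may abort without affecting the argument. \qed

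\section{Proofs of the Lower Bounds}\label{app:lower}

For $\eps\le1/4$, the Bernoulli relative entropy satisfies
\begin{equation}\label{eq:kl}
\mathrm{kl}(\tfrac12+\eps,\tfrac12)+\mathrm{kl}(\tfrac12,\tfrac12+\eps)=\eps\log\frac{1+2\eps}{1-2\eps}\le8\eps^2.
\end{equation}

\subsection{Independent and Identically Distributed Validation Data}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (c)]
For (a), models are vectors $h\in[N]^G$. A sample of group $g$ is a vector $z\in\{0,1\}^N$, on which $h$ has loss $z_{h_g}$. Option $s$ is the set $\{Q:\E_Qz_s\le1/2\}$. Then $h_r=r$ and $V\equiv1/2$. Given $r^*$, let the coordinates of $z$ be independent, with mean $1/2$ at $r_g^*$ and $1/2+\eps$ elsewhere. We have $\OPT=1/2$ and
\[
\max_gL_g(\hat p)-\OPT=\eps\max_g\hat p(h_g\ne r_g^*).
\]
An excess below $\eps/2$ thus identifies $r^*$.

Draw $r^*$ uniformly from the $M=G(N-1)+1\ge3$ vectors that differ from $(1,\dots,1)$ in at most one coordinate. By \eqref{eq:kl}, the law of the data under each is within relative entropy $8m\eps^2$ of the law under $(1,\dots,1)$. This also bounds the mutual information. With $\eps=\frac18\sqrt{\log M/m}$, Fano's inequality gives an error probability of at least $1-\frac18-\frac{\log2}{\log3}>\frac15$. The expected excess is at least $\eps/10$, and $M\ge\sqrt{GN}$.

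For (c), let a sample of group 1 have one independent coordinate for each of the $M=N^G$ models, giving that model's loss. One unknown coordinate has mean $1/2$ and the rest have mean $1/2+\eps$. All other groups have zero loss. The same computation applies with this $M$.
\end{proof}

\subsection{Drifting Targets}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Groups are arranged in pairs. In each stage, every surviving pair goes through a noisy binary search, and then half of the pairs are eliminated. The learner cannot tell which pair will survive, and that pair suffers in every stage.

\textbf{Step 1: Models and menus.} Let $J=\lfloor\log_2G\rfloor-1$, $D=\lfloor\log_2(N/(J+1))\rfloor$ and $n=2^D$. The hypotheses give $J\ge\frac13\log_2G$, $D\ge\frac14\log_2N$ and $JD\le m$. We use the groups $(\omega,+)$ and $(\omega,-)$ for $\omega\in\{0,1\}^J$. Any remaining groups have loss and robust loss $1/2$ for all models and options.

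A model $h$ consists of a string $\omega^h\in\{0,1\}^J$ and a position $x_\omega\in\{0,\dots,n-1\}$ for every $\omega$. Let $j(h,\omega)$ be the length of the common prefix of $\omega^h$ and $\omega$. Define levels in $\{0,\dots,N-1\}$ by
\[
\lambda_{\omega,+}(h)=n\,j(h,\omega)+x_\omega,\qquad\lambda_{\omega,-}(h)=n\,j(h,\omega)+n-1-x_\omega.
\]
A sample is a vector $z$ with one entry in $[0,1]$ per model, and $\ell(h,z)=z_h$. Option $s\in\{0,\dots,N-1\}$ of group $g$ is
\[
\mathcal U_g(s)=\{Q:\ \E_Qz_h\le1/2\text{ for all }h\text{ with }\lambda_g(h)\ge s\}.
\]
These sets are convex and increase with $s$.

\textbf{Step 2: Targets.} Draw a string $\omega^*$ and numbers $\theta_{\omega,j}\in\{0,\dots,n-1\}$, for all $\omega$ and $0\le j\le J$, uniformly and independently. Let $h^*$ have string $\omega^*$ and positions $x_\omega=\theta_{\omega,j(h^*,\omega)}$. Set $r_g^*=\lambda_g(h^*)$, so that $V(r^*)=1/2$.

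Divide the rounds into stages $j=0,\dots,J-1$, each with steps $i=1,\dots,D$. Every step has at most $T_0=\lceil m/(JD)\rceil$ rounds. Put $\eps=1/(8\sqrt{T_0})$. In stage $j$, call $\omega$ \emph{active} if its first $j$ bits agree with $\omega^*$. Inactive groups observe $z\equiv1/2$.

For an active $\omega$ in step $i$, let $b_\omega$ be the $i$th most significant bit of $\theta_{\omega,j}$. Let $\mu_\omega$ be the $D$-bit number formed by the first $i-1$ bits of $\theta_{\omega,j}$, followed by a one and then zeros. Thus $b_\omega=1$ exactly when $\theta_{\omega,j}\ge\mu_\omega$. In each round, the two groups toss one independent coin each.
\begin{itemize}
\item Group $(\omega,+)$ assigns its coin, of mean $\frac12+\eps b_\omega$, to all $h$ with $\lambda_{\omega,+}(h)<nj+\mu_\omega$.
\item Group $(\omega,-)$ assigns its coin, of mean $\frac12+\eps(1-b_\omega)$, to all $h$ with $\lambda_{\omega,-}(h)<nj+n-\mu_\omega$.
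\end{itemize}
All other entries equal $1/2$.

The cutoff of the group with the biased coin is at most its value of $r_g^*$. This follows from the definition of $b_\omega$ if $j(h^*,\omega)=j$, and from $r_g^*\ge n(j+1)$ if $j(h^*,\omega)>j$. Hence $Q_{g,t}\in\mathcal U_g(r^*_g)$ for all $g,t$.

\textbf{Step 3: Loss of the surviving pair.} Fix a round $t$ in stage $j$, draw $h\sim p_t$, and condition on the first $j$ bits of $\omega^*$. For active $\omega$, define the events
\[
A_\omega=\{\omega^h_{j+1}\ne\omega_{j+1}\},\qquad E_\omega=\big\{\mathbf 1[x_\omega\ge\mu_\omega]\ne b_\omega\big\}.
\]
On $A_\omega$ we have $j(h,\omega)\le j$. So on $A_\omega\cap E_\omega$, the model $h$ has risk $1/2+\eps$ for one of the groups $(\omega,\pm)$. No risk is ever below $1/2$.

Given the other hidden bits, $b_\omega$ has affected only the two coins of $\omega$ during the current step. By \eqref{eq:kl} and Pinsker's inequality, the laws of $h$ under $b_\omega=0$ and $b_\omega=1$ are within total variation $2\eps\sqrt{T_0}=1/4$. Splitting $A_\omega$ according to the value of $\mathbf 1[x_\omega\ge\mu_\omega]$ gives $\Pr(A_\omega\setminus E_\omega)-\Pr(A_\omega\cap E_\omega)\le1/4$. Therefore
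\[
\Pr(A_\omega\cap E_\omega)\ge\tfrac12\Pr(A_\omega)-\tfrac18.
\]
For every $h$, the event $A_\omega$ holds for exactly half of the active strings. Moreover, $\omega^*$ is uniform among the active strings, independently of $h$ and the numbers $\theta$, because the data so far depend on $\omega^*$ only through its first $j$ bits. Averaging gives $\Pr(A_{\omega^*}\cap E_{\omega^*})\ge1/8$.

In every round, the two groups $(\omega^*,\pm)$ thus have total expected excess at least $\eps/8$. The worse of the two has expected time-averaged excess at least $\eps/16\ge\frac1{182}\sqrt{JD/m}$. Some fixed value of $(\omega^*,\theta)$ attains this bound.
\end{proof}

\subsection{Minimizing the Validation Loss}

\begin{proof}[Proof of Proposition~\ref{prop:overfit}]
Let $k=4m$. Use features in $\mathbb R^{k+1}$ with basis $e_0,\dots,e_k$, perturbations in $\ell_1$, and $\|w\|_\infty\le1$. Both the training and evaluation losses are $(1-yw^\top x)_+/3$, which lies in $[0,1]$ on the data below. We compute with the unscaled hinge loss and divide by three at the end.

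\textbf{Step 1: The instance.} In group $0$, $x=e_j$ with $j$ uniform in $[k]$, and independently $y=1$ with probability $2/3$. Group $j\in[k]$ is the single point $x=e_0-e_j/6$, $y=1$. Any further group is the point $x=e_0$, $y=1$. The empirical training distributions equal these targets. The risk of group $0$ is
\[
L_0(w)=\frac23+\frac1{3k}\sum_{j=1}^k(1-w_j).
\]
Taking $r=0$ and $w=\mathbf 1$ shows that the unscaled benchmark is at most $2/3$.

\textbf{Step 2: The radii can flip any small set of weights.} Let $I\subseteq[k]$ with $1\le|I|\le m$. Let $w^I$ equal $-1$ on $I$ and $1$ elsewhere, and put $v=L_0(w^I)\le5/6$. Set $r_j=v+1/6\le1$ for $j\in I$, and set all other radii to zero. The training objective at $w^I$ equals $v$.

For $j\in I$ and any $w$, we have $1-w_0+r_j\|w\|_\infty\ge r_j$, so the robust loss of group $j$ is at least $r_j+w_j/6$. An objective of at most $v$ therefore forces $w_j=-1$ on $I$, and then $w_0=1$. Group $0$ then forces $w_j=1$ off $I$. So $w^I$ is the unique solution of \eqref{eq:train} for these radii.

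\textbf{Step 3: The validation minimizer fits the noise.} Let $S_j$ be the sum of the validation labels of group $0$ at $e_j$, and take $I=\{j:S_j<0\}$. If $I$ is nonempty, $w^I$ is a candidate whose validation loss on every other group is at most $1/6$. Writing $\widehat L_0$ for the validation loss of group $0$, we obtain
\[
\frac16\ge\widehat L_0(\hat w)-\widehat L_0(w^I)=\frac1m\sum_{j=1}^k(|S_j|-S_j\hat w_j)\ge\frac1m\sum_{j\in I}(1+\hat w_j).
\]
Thus $\sum_{j=1}^k(1-\hat w_j)\ge2|I|-m/6$, which also holds when $I$ is empty. Counting negative samples that are alone in their coordinate gives $\E|I|\ge\frac m3(1-\frac mk)=\frac m4$. Hence
\[
\E L_0(\hat w)\ge\frac23+\frac1{3k}\cdot\frac m3=\frac23+\frac1{36}.
\]
Dividing by three proves the claim. The argument uses only that $w^I$ is a candidate, so it persists if further hyperparameters are tuned.
\end{proof}

\end{document}
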